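\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}

\title{The Final Iterate of SGD Loses a Factor Linear in the Dimension\\ from Every Initial Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The final iterate of stochastic gradient descent (SGD) on non-smooth functions can be worse than the average iterate, even without noise. Liu and Lu proved an $\Omega(\log d/T)$ lower bound for strongly convex functions in dimension $d$. For Lipschitz convex functions and a fixed step size $\eta$, Beretta, Cesari, Colomboni and Paudice later obtained a lower bound of $(d-2)\eta/8$ and showed that linear growth in $d$ is the right order. Each of these lower bounds exhibits one bad run, with the initial point and the sub-gradients arranged for one stopping time.

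We show that no such arrangement is needed. For each $d\ge 8$ and $\eps>0$ we construct a single strongly convex function on $\R^d$ on which the method with step sizes $1/t$ has error at least $(\frac12-\eps)(d-7)/t$ again and again: from \emph{every} initial point, under \emph{every} rule for breaking ties between the pieces of the function, and in \emph{every} sufficiently late window of $e^{O(d)}$ steps. The bound survives small arbitrary errors in the gradients, and for almost every initial point the function is differentiable at all iterates. The same construction handles Lipschitz convex functions with step sizes $1/\sqrt t$ or $1/\sqrt T$. The coefficient of $d$ is within a factor $2$ of optimal, and the windows must be exponentially long.
\end{abstract}

\section{Introduction}

To minimize a convex function $f$ over a closed convex set $X\subset\R^d$, stochastic gradient descent repeats the update
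\begin{equation}\label{eq:sgd}
x_{t+1}=\Pi_X(x_t-\eta_t\hat g_t),
\end{equation}
where $\hat g_t$ estimates a sub-gradient at $x_t$. The classical step sizes are $\eta_t=1/t$ for strongly convex $f$, and $1/\sqrt t$ or $1/\sqrt T$ for Lipschitz convex $f$. A suitable average of the first $T$ iterates then has error $O(1/T)$ or $O(1/\sqrt T)$ respectively. The final iterate loses at most a factor $\log T$ \cite{SZ}, and in dimension $T$ it can lose that much \cite{HLPR}.

Koren and Segal \cite{KS} asked what happens in a fixed dimension. The main theorem of Liu and Lu \cite{LL} gives, for $d\le T$, a $3$-Lipschitz, $1$-strongly convex function and a run with $\eta_t=1/t$ whose final error is at least $\log d/(5T)$. Beretta et al.\ \cite{BCCP} then showed that the loss is linear in $d$. For $1$-Lipschitz convex functions, exact sub-gradients and a fixed step $\eta$, the final iterate is at most $d\eta$ above the best iterate, and for long horizons it can be $(d-2)\eta/8$ above it.

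These lower bounds concern very particular runs. The run in \cite{LL} starts at the minimizer, and an oracle that knows $T$ holds it there until $d$ steps remain. The run in \cite{BCCP} also has a prescribed initial point and prescribed sub-gradients, and it is built for one horizon. Such results leave open that the loss disappears once the function is fixed and the method is simply left to run.

\textbf{Question:} \emph{On a fixed function, does the dependence on $d$ persist as $t\to\infty$ when neither the initial point nor the sub-gradients are chosen adversarially?}

We prove that it persists, at the full linear order. The main idea is a restart mechanism built into the function. With five extra coordinates, any single bad run on a maximum of linear forms, started at the origin, becomes a pattern that all runs must repeat forever. Two of the coordinates remove the ties along the bad run. The other three force every trajectory to return close to its beginning and then to follow it. We also construct a more efficient bad run, which gains almost half a step size per coordinate.

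The contributions of this paper are the following.
\begin{itemize}
\item For $\eta_t=1/t$ we give one strongly convex function on which every run has error at least $(\frac12-\eps)(d-7)/t$ at a set of times with bounded gaps (Theorem~\ref{thm:main}). To our knowledge, no lower bound growing with $d$ was known for generic initial points, or along a single infinite run in fixed dimension.
\item We prove the same for Lipschitz convex functions (Theorem~\ref{thm:lip}). Even as a worst-case bound, this raises the coefficient of $d$ from the $1/8$ of \cite{BCCP} to $\frac12-\eps$.
\item Adapting known arguments, we show that the coefficient of $d$ cannot exceed $1$ and that the gaps must be exponential in $d$ (Section~\ref{sec:upper}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Work & Lower bound & Convexity & Step size & Start and ties & Bad times\\\hline
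\cite{HLPR} & $\Omega(\log T/T)$, $d=T$ & Strong & $1/t$ & Prescribed & One\\\hline
\cite{LL} & $\log d/(5T)$ & Strong & $1/t$ & Prescribed & One\\\hline
\cite{BCCP} & $(d-2)\eta/8$ & Convex & Fixed $\eta$ & Prescribed & One\\\hline
Theorem~\ref{thm:main} & $(\frac12-\eps)(d-7)/t$ & Strong & $1/t$ & Arbitrary & Bounded gaps\\\hline
Theorem~\ref{thm:lip} & $(\frac12-\eps)(d-7)\eta_t$ & Convex & $1/\sqrt t$, $1/\sqrt T$ & Arbitrary & Bounded gaps\\\hline
\end{tabular}
\caption{Lower bounds that hold without noise. The last column describes the times, within one run, at which the bound is guaranteed. The last three rows require $e^{O(d)}$ steps.}
\end{table}

\subsection{Related works}

Harvey et al.\ \cite{HLPR} also observe that, in infinite dimension, a single function can be bad at infinitely many times along a prescribed run. Jain et al.\ \cite{JNN} remove the logarithmic factor with step sizes that depend on $T$. No schedule chosen without knowing $T$ removes it in the worst case, as shown by Kornowski and Shamir \cite{KoS} for convex functions and by de Feo \cite{dF} for strongly convex ones. In both papers the instance depends on the stopping time, and the bound in \cite{dF} is logarithmic in the dimension used. Dewasurendra \cite{Dew} extends the fixed-dimension upper bound of \cite{BCCP} to step sizes of order $1/\sqrt t$. With substantial noise, a loss that grows with $T$ can occur even in fixed dimension \cite{BCCP1,BCCP2}.

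We borrow several ideas. Adding $\frac12\|x\|^2$ to a maximum of linear forms is from \cite{HLPR}, and waiting at the minimizer is from \cite{LL}. Climbing by oscillation, in stages of geometrically decreasing length, is from \cite{BCCP}; the new feature of Lemma~\ref{lem:ramp} is that all stages share two oscillating coordinates. A spare coordinate that tells iterates apart appears in \cite{dF}, and Lemma~\ref{lem:margin} is in a similar spirit. Section~\ref{sec:upper} adapts arguments of \cite{BCCP} and \cite{SZ}. The main new ingredient is the restart mechanism, Lemma~\ref{lem:restart}.

\subsection{Organization}

Section 2 fixes the setting. Section 3 proves the lower bound for strongly convex functions and then for Lipschitz convex functions. Section 4 shows how close the bounds are to optimal, and Section 5 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_X$ for the projection onto $X$. Functions are convex on all of $\R^d$ and are minimized over $X$, with minimum value $f^*$. A vector $g$ is a sub-gradient of $f$ at $x$ if $f(y)\ge f(x)+g^\top(y-x)$ for all $y$. We call $f$ \emph{$G$-Lipschitz} if its sub-gradients at points of $X$ have norm at most $G$, and \emph{$1$-strongly convex} if $f-\frac12\|\cdot\|^2$ is convex on $X$. The oracle in Algorithm~\ref{alg} is \emph{exact} if it always returns a sub-gradient. Our bounds hold path by path, so we make no probabilistic assumptions.

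\begin{algorithm}[h]
\caption{Projected SGD}\label{alg}
\begin{algorithmic}[1]
\STATE Input: a point $x_1\in X$ and step sizes $\eta_t>0$
\FOR{$t=1,2,\dots$}
\STATE Receive $\hat g_t$ from the oracle at $x_t$, and set $x_{t+1}=\Pi_X(x_t-\eta_t\hat g_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Active vectors and orbits]
For a finite set $H\subset\R^d$, let $\Psi_H(x)=\max_{h\in H}h^\top x$. A vector $h\in H$ is \emph{$\delta$-active} at $x$ if $h^\top x\ge\Psi_H(x)-\delta$, and \emph{active} if this holds with $\delta=0$. A \emph{$\delta$-orbit} of $H$ is a sequence $u_0,u_1,\dots$ with $u_{i+1}=u_i-h_i$, where $h_i\in H$ is $\delta$-active at $u_i$.
\end{definition}

The next definition describes a single bad run with unit steps.

\begin{definition}[Ramp]
Let $a_0,\dots,a_n\in\R^m$ with $n\ge1$, and put $p_i=-\sum_{j<i}a_j$. These vectors form a \emph{ramp} of length $n$, height $L$ and margin $\gamma\ge0$ if $a_n^\top p_n\ge L$ and
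\[
a_i^\top p_i\ge\gamma+\max\{0,\,a_j^\top p_i\}\qquad\text{for all }1\le i\le n\text{ and all }j\ne i .
\]
If no margin is mentioned, it is $0$.
\end{definition}

\section{Main lower bounds}

\subsection{Strongly convex functions}

\begin{theorem}[Main Result]\label{thm:main}
For every $\eps\in(0,\frac12)$ there is a constant $C_\eps$ such that the following holds. Let $d\ge8$, let $X\subset\R^d$ be the unit ball, and put $A=(\frac12-\eps)(d-7)$. There are an integer $N\le C_\eps^d$ and a finite set $H\subset X$ such that
\[
f(x)=\Psi_H(x)+\tfrac12\|x\|^2
\]
is $2$-Lipschitz, $1$-strongly convex and minimized at $0$, and Algorithm~\ref{alg} with $\eta_t=1/t$ behaves as follows.
\begin{enumerate}
\item Let $x_1\in X$ be arbitrary. Let $\hat g_t=h_t+x_t+e_t$, where $h_t\in H$ is any vector active at $x_t$ and $e_t$ is any vector with $\|e_t\|\le1/N$. Then for every $T\ge N^2$ there is $t\in[T,T+N]$ with
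\[
f(x_t)-f^*\ge\frac At .
\]
\item Suppose $f$ is differentiable at $x_1$, as it is for almost every $x_1$. Then under every exact oracle, $f$ is differentiable at all iterates and the conclusion of part 1 holds.
\item For every $T\ge N$ there is an exact oracle for which the run from $x_1=0$ has $f(x_{T+1})-f^*\ge A/T$.
\end{enumerate}
\end{theorem}

We deduce the theorem from a statement about arbitrary slowly varying step sizes.

\begin{proposition}\label{prop:robust}
Let $\eps\in(0,\frac12)$ and $d\ge8$. There are an integer $N\le(201/\eps)^{360d}$ and a finite subset $H$ of the open unit ball of $\R^d$, with $\Psi_H(x)>0$ for $x\neq0$, that have the following property. Let $X$ be a closed convex set containing the ball of radius $\eps$ about $0$. Let $(x_t)$ follow \eqref{eq:sgd}, and suppose that for all $t\in[T,T+N]$:
\begin{itemize}
\item[(a)] $0<\eta_T\le1/N$ and $|\eta_t/\eta_T-1|\le1/N$;
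\item[(b)] $\|\hat g_t-h_t\|\le\|x_t\|+1/N$ for some $h_t\in H$ active at $x_t$.
\end{itemize}
Then $\Psi_H(x_t)\ge(\frac12-\eps)(d-7)\,\eta_t$ for some $t\in[T,T+N]$.
\end{proposition}

The proof has three steps. We build a high ramp, give it a positive margin, and then force every orbit to climb it.

\begin{lemma}[A high ramp]\label{lem:ramp}
Let $K\ge1$ and let $q\ge200$ be an even integer. There is a ramp in $\R^{K+2}$ of length $n\le2q^{2K+1}$ and height $K(\frac12-\frac{70}q)$, with $\|a_i\|^2\le1+11/q^2$ for all $i$.
\end{lemma}

\begin{proof}
Use coordinates $(y_1,y_2,z_1,\dots,z_K)$, and read the index of $y$ modulo $2$. For $1\le j\le K$ put $\mu_j=q^{j-K-1}$ and $\zeta_j=\mu_jz_j$. By convention $\zeta_0=\zeta_1$ and $\zeta_{K+1}=0$. For $1\le k\le K+1$ define
\[
\Lambda_k=\sum_{j=1}^{k-1}\zeta_j+2(\zeta_{k-1}-\zeta_1)-\frac{\zeta_k}q,
\qquad
\Phi_k=|y_k|+\frac{|y_{k+1}|}q+\Lambda_k,
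\]
and let $\Phi=\max\{0,\Phi_1,\dots,\Phi_{K+1}\}$. Note that
\begin{equation}\label{eq:diff}
\Lambda_{k+1}-\Lambda_k=(3+\tfrac1q)\zeta_k-2\zeta_{k-1}-\tfrac1q\zeta_{k+1}.
\end{equation}

Starting at the origin, we move in stages $k=1,\dots,K$. Each step of stage $k$ subtracts a sub-gradient of $\Phi_k$. Its $y_k$-component is $-\frac12$ if $y_k=0$ and $\sgn y_k$ otherwise. Its $y_{k+1}$-component is $(\sgn y_{k+1})/q$, where $\sgn0=0$. The stage ends as soon as $\Phi_{k+1}\ge\Phi_k$ holds after one of its steps.

\begin{claim}
Stage $k$ takes at most $q/\mu_k^2$ steps. It ends with $|y_k|=\frac12$, $y_{k+1}=0$ and $|\zeta_k-\frac12|\le10/q$. At all later times $|\zeta_k-\frac12|\le14/q$.
\end{claim}

\begin{proof}
We use induction on $k$. The stage begins with $y_k=0$ and $\zeta_k=\dots=\zeta_K=0$. Each step raises $\zeta_k$ by $\mu_k^2/q\le q^{-3}$, changes $\zeta_j$ by at most $3\mu_j^2$ for $1\le j<k$, and leaves $\zeta_j=0$ for $j>k$. So during the first $q/\mu_k^2$ steps, each $\zeta_j$ with $1\le j<k$ has moved by at most
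\begin{equation}\label{eq:drift}
3\mu_j^2\sum_{i>j}\frac q{\mu_i^2}\le\frac{3q}{q^2-1}\le\frac4q
\end{equation}
since the end of stage $j$, and is within $14/q$ of $\frac12$.

From the first step on, $y_k$ alternates between $\frac12$ and $-\frac12$, so
\[
\Phi_{k+1}-\Phi_k=(1-\tfrac1q)\big(|y_{k+1}|-\tfrac12\big)+B,\qquad B:=(3+\tfrac1q)\zeta_k-2\zeta_{k-1}.
\]
If $k=1$, then $y_{k+1}=0$ throughout. If $k\ge2$, then $|y_{k+1}|$ falls from $\frac12$ to $0$ in $q/2$ steps and stays there. During those steps $\zeta_k\le q^{-2}$, so $B<0$ and the stage continues. In both cases the stage ends, with $y_{k+1}=0$, at the first time that $B\ge\frac12(1-\frac1q)$. This happens no later than step $q/\mu_k^2$, at which $\zeta_k$ would equal $1$.

One step changes $B$ by at most $q^{-2}$. Hence at the end of the stage, for some $r\in[0,q^{-2}]$,
\[
(3+\tfrac1q)(\zeta_k-\tfrac12)=2(\zeta_{k-1}-\tfrac12)-\tfrac1q+r .
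\]
For $k=1$ this gives $|\zeta_1-\frac12|\le1/q$. For $k\ge2$ it gives $|\zeta_k-\frac12|\le29/(3q)\le10/q$. The last assertion of the claim follows from \eqref{eq:drift}.
\end{proof}

\begin{claim}
After every step of stage $k$ we have $\Phi=\max\{\Phi_k,\Phi_{k+1}\}$.
\end{claim}

\begin{proof}
Since $|y_k|=\frac12\ge|y_{k+1}|$, we have $\Phi_k-\Phi_j\ge\Lambda_k-\Lambda_j$ for all $j$. For $j<k$, \eqref{eq:diff} and the previous claim give $\Lambda_{j+1}-\Lambda_j\ge\frac12-\frac{71}q>0$, so $\Lambda_j<\Lambda_k$. For $j\ge k+2$ we have $\Lambda_j-\Lambda_k=(1+\frac1q)\zeta_k-2\zeta_{k-1}\le0$. Finally, $\Phi_k\ge\frac12+\Lambda_1>0$.
\end{proof}

All the $\Phi_k$ vanish at the origin. So by the last claim and the stopping rule, each step of stage $k$ is taken from a point where $\Phi=\Phi_k$. The subtracted vectors $a_0,\dots,a_{n-1}$ are therefore sub-gradients of $\Phi$ at the visited points $p_0,\dots,p_{n-1}$. At the last point $p_n$ we have $\Phi=\Phi_{K+1}$; let $a_n$ be a sub-gradient of $\Phi_{K+1}$ there.

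Since $\Phi$ is convex and positively homogeneous, $a_i^\top p_i=\Phi(p_i)\ge\max\{0,a_j^\top p_i\}$ for all $i,j$. Thus we have a ramp, and
\[
\Phi(p_n)\ge\Lambda_{K+1}\ge\frac K2-\frac{14(K+4)}q\ge K\Big(\frac12-\frac{70}q\Big).
\]
Moreover $n\le\sum_kq/\mu_k^2\le2q^{2K+1}$ and $\|a_i\|^2\le1+q^{-2}+9\sum_j\mu_j^2\le1+11/q^2$.
\end{proof}

This ramp relies on particular choices among sub-gradients. Two more coordinates make every choice after the first one forced.

\begin{lemma}[Removing ties]\label{lem:margin}
Given a ramp in $\R^m$ of length $n$ and height $L$, and $\rho>0$, there is a ramp in $\R^{m+2}$ of length $n$, height $L$ and margin $2^{-13}\rho^2n^{-3}$. The squared norms of its vectors are larger by at most $2\rho^2$.
\end{lemma}

\begin{proof}
Let $\tau=1/(2n)$ and $b_0=(-1,-1)$. For $1\le i\le n$ define recursively
\[
r_i=(\alpha_i,\beta_i)=-\sum_{j<i}b_j,\qquad s_i=\beta_i/\alpha_i,\qquad b_i=\tau\,(1-s_i^2/2,\ s_i).
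\]
By induction $\alpha_i,\beta_i,s_i\in[\frac12,1]$. Indeed, all three start at $1$, each step lowers $\alpha_i$ and $\beta_i$ by at most $\tau$, and
\[
s_i-s_{i+1}=\frac{\tau s_i^3}{2\alpha_{i+1}}\ge\frac\tau{16}.
\]
For distinct $i,j\ge1$ it follows that
\[
(b_i-b_j)^\top r_i=\tfrac12\tau\alpha_i(s_i-s_j)^2\ge2^{-10}\tau^3=2^{-13}n^{-3}.
\]
Also $b_i^\top r_i\ge\tau/2$ and $b_0^\top r_i<0$ for $i\ge1$. So the $b_i$ form a ramp of margin $2^{-13}n^{-3}$, and $\|b_i\|^2\le2$. The vectors $(a_i,\rho b_i)$ have the required properties.
\end{proof}

We now come to the restart mechanism. We add ``reset'' pieces that pull the ramp coordinates $y$ towards $0$, and a counter $z$. A ramp step lowers $z$ far more than a reset step raises it, so a bounded orbit must contain a long stretch of reset steps. Such a stretch erases $y$. Meanwhile an oscillator $(v,w)$ keeps the value of the reset pieces positive, so the stretch can end only when $z$ is positive. A positive $z$ then selects the first vector of the ramp.

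\begin{lemma}[Restart]\label{lem:restart}
Let $a_0,\dots,a_n\in\R^m$ be a ramp of height $L>0$ and margin $\gamma>0$, with $\|a_i\|\le2$. Let $M\ge\max\{10^4,m,n,L,1/\gamma\}$ be an integer. There is a finite set $H\subset\R^{m+3}$ such that:
\begin{itemize}
\item[(i)] $\|h\|^2\le\max\{1,\max_i\|a_i\|^2\}+1/M$ for all $h\in H$;
\item[(ii)] $\|u\|\le M^{15}\Psi_H(u)$ for all $u$;
\item[(iii)] every $M^{-10}$-orbit of $H$ with $M^{30}$ steps contains a point where $\Psi_H\ge L$.
\end{itemize}
\end{lemma}

\begin{proof}
Set
\[
\mu=M^{-2},\qquad\theta=M^{-3},\qquad\kappa=M^{-5},\qquad\delta=M^{-10},\qquad\sigma=M^{-14}.
\]
For $u=(y,v,w,z)\in\R^m\times\R^3$ define
\begin{align*}
P_0&=a_0^\top y+(1+\theta)\mu z, & P_i&=a_i^\top y+\mu z\quad(1\le i\le n),\\
\psi&=\max\Big\{\frac{|v|}2-\frac w{10},\ \frac{|v|}4+\frac w{20}\Big\}, & R&=\psi+\kappa\|y\|_1-\sigma z .
\end{align*}
Writing each absolute value as a maximum over two signs expresses $R$ as a maximum of linear forms. Let $H$ consist of the coefficient vectors of these forms and of $P_0,\dots,P_n$, so that $\Psi_H=\max\{R,P_0,\dots,P_n\}$. A step is a \emph{reset step} if it uses a form of $R$, and a \emph{ramp step} otherwise. Property (i) is immediate.

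For (ii), let $\ell=\max\{0,\Psi_H(u)\}$. We have $\psi\ge|w|/20$, and combining the two branches with weights $\frac13,\frac23$ gives $\psi\ge|v|/3$. From $R\le\ell$ we get $0\le\psi+\kappa\|y\|_1\le\ell+\sigma z$. From $P_1\le\ell$ we then get
\[
\sigma z\le M^{-12}(\ell+2\|y\|)\le M^{-12}\ell+2M^{-7}(\ell+\sigma z).
\]
Together these give
\begin{equation}\label{eq:box}
|\sigma z|\le\ell,\qquad\psi+\kappa\|y\|_1\le2\ell .
\end{equation}
Hence $\|u\|\le(M^{14}+2M^5+46)\ell\le M^{15}\ell$. In particular $\ell=0$ only at $u=0$, and (ii) follows.

For (iii), suppose that $\Psi_H<L$ along a $\delta$-orbit with $M^{30}$ steps. By \eqref{eq:box}, all its points satisfy
\begin{equation}\label{eq:bounded}
|z|\le M^{15},\qquad\|y\|_1\le2M^6,\qquad|w|\le40M .
\end{equation}
Let $J=2M^{11}$.

\begin{claim}
At some time $s\le3M^{29}$, the orbit takes a ramp step immediately after $J$ consecutive reset steps.
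\end{claim}

\begin{proof}
A reset step raises $z$ by $\sigma$, and a ramp step lowers it by at least $\mu$. So a block of $J$ steps that contains a ramp step lowers $z$ by at least $\mu-J\sigma\ge\mu/2$. By \eqref{eq:bounded}, one of the first $5M^{17}$ blocks contains only reset steps. Again by \eqref{eq:bounded}, at most $2M^{29}$ reset steps can be consecutive. The first ramp step after that block therefore occurs by time $10M^{28}+2M^{29}$.
\end{proof}

Let $(\bar y,\bar v,\bar w,\bar z)$ be the point at time $s$.

\begin{claim}
We have $\|\bar y\|\le M^{-4}$ and $\psi(\bar v,\bar w)\ge1/200$.
\end{claim}

\begin{proof}
In a reset step, the linear form chosen for each summand of $R$ is within $\delta=\kappa^2$ of that summand. If a coordinate of $y$ has absolute value at least $\kappa$, the wrong sign would lose at least $2\delta$, so its absolute value falls by $\kappa$. Otherwise its absolute value after the step is at most $2\kappa$. Since $J\kappa=2M^6$, every coordinate of $\bar y$ is at most $2\kappa$ in absolute value. Thus $\|\bar y\|\le2\kappa\sqrt M\le M^{-4}$.

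A step on the first branch of $\psi$ raises $w$ by $\frac1{10}$. A step on the second branch lowers $w$ by $\frac1{20}$ and moves $v$ by $\frac14$, and it is possible only if $|v|\le\frac35w+4\delta$. When $w\le\frac15$, it thus requires $|v|<\frac18$ and produces $|v|>\frac18$, so it cannot be taken twice in a row. Consequently two reset steps take any value $w$ to at least $\min\{w+\frac1{20},\frac1{10}\}$. By \eqref{eq:bounded}, the $J$ reset steps give $\bar w\ge\frac1{10}$, and so $\psi(\bar v,\bar w)\ge\bar w/20\ge1/200$.
\end{proof}

\begin{claim}
We have $\mu\bar z\ge1/500$. For $0\le i\le n$, the only $\delta$-active form at time $s+i$ is $P_i$.
\end{claim}

\begin{proof}
For all $j$ we have $|a_j^\top\bar y|\le2M^{-4}$. At time $s$, some $P_j$ is at least $R-\delta\ge\frac1{200}-\sigma\bar z-\delta$. Hence $(c\mu+\sigma)\bar z\ge1/250$ for some $c\in\{1,1+\theta\}$, which gives $\mu\bar z\ge1/500$. Also $\mu\bar z\le2M$, because $P_1<M$. For $j\ge1$,
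\[
P_0-P_j\ge\theta/500-4M^{-4}>\delta .
\]
So the step at time $s$, which is a ramp step, uses $P_0$. (For $i=0$ the claim is to be read among $P_0,\dots,P_n$.) In particular, at time $s$,
\[
R\le P_0+\delta\le\mu\bar z+3M^{-2}.
\]

Now let $1\le i\le n$, and suppose the steps from time $s$ on used $P_0,\dots,P_{i-1}$. Then at time $s+i$,
\begin{equation}\label{eq:state}
y=\bar y+p_i,\qquad(v,w)=(\bar v,\bar w),\qquad0\le\mu(\bar z-z)\le2n\mu^2\le2M^{-3}.
\end{equation}
For every $j\ne i$, the margin gives
\[
P_i-P_j\ge\gamma-4M^{-4}-2M\theta>\delta .
\]
Since time $s$, the value of $R$ has grown by at most $\kappa\|p_i\|_1+\sigma(\bar z-z)\le M^{-2}$, where we used $\|p_i\|_1\le2M^{3/2}$. The margin and \eqref{eq:state} also give $P_i\ge\mu\bar z+\gamma-M^{-2}$. Hence $P_i-R\ge M^{-1}-5M^{-2}>\delta$, which completes the induction.
\end{proof}

At time $s+n\le M^{30}$, \eqref{eq:state} gives $P_n\ge L-2M^{-4}+\frac1{500}-2M^{-3}>L$. This contradiction proves (iii).
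\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Let $K=d-7$, let $q$ be the least even integer with $q\ge200/\eps$, and put $M=q^{6d}$ and $N=M^{60}$. Apply Lemma~\ref{lem:ramp}, and then Lemma~\ref{lem:margin} with $\rho=1/q$. We get a ramp in $\R^{d-3}$ of height $K(\frac12-\frac{70}q)$, with squared norms at most $1+13/q^2$ and with $1/\gamma\le2^{16}q^{6K+5}\le M$.

Apply Lemma~\ref{lem:restart} and multiply all the resulting vectors by $\sqrt{1-1/q}$. This multiplies orbits by the same factor, and it multiplies their values and tolerances by $1-1/q$. We obtain a set $H$ in the open unit ball with $\|u\|\le2M^{15}\Psi_H(u)$ for all $u$, such that
\begin{equation}\label{eq:escape}
\text{every $M^{-11}$-orbit with $M^{30}$ steps reaches }\Psi_H\ge K\big(\tfrac12-\tfrac{71}q\big).
\end{equation}

Suppose the conclusion of the proposition fails, and put $u_i=x_{T+i}/\eta_T$ for $0\le i\le M^{30}$. By (a),
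\begin{equation}\label{eq:low}
\Psi_H(u_i)<(1+\tfrac1N)(\tfrac12-\eps)K<(\tfrac12-\tfrac\eps2)K .
\end{equation}
Thus $\|u_i\|\le M^{16}$. For $t=T+i$ it follows that $\|x_t\|\le M^{-44}$ and, by (b), that $\|\hat g_t-h_t\|\le2M^{-44}$. In particular $\|x_t-\eta_t\hat g_t\|<\eps$, so the projection has no effect and
\[
\|u_{i+1}-(u_i-h_{T+i})\|\le3M^{-44}.
\]
The points $\tilde u_i=u_0-\sum_{j<i}h_{T+j}$ are therefore within $3M^{-14}$ of the $u_i$. So $h_{T+i}$ is $6M^{-14}$-active at $\tilde u_i$, and \eqref{eq:escape} applies to $(\tilde u_i)$. For some $i$ we get
\[
\Psi_H(u_i)\ge K\big(\tfrac12-\tfrac{71}q\big)-3M^{-14}\ge(\tfrac12-\tfrac\eps2)K,
\]
contradicting \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H_0$ and $N_0$ be given by Proposition~\ref{prop:robust} with $\eps/2$ in place of $\eps$, and put $N=2N_0$. Let $Z$ be the union of the hyperplanes $(h-h')^\perp$ over distinct $h,h'\in H_0$. Let $Q$ be the countable set of points $-\frac1t(h_1+\dots+h_t)$ with $t\ge1$ and $h_1,\dots,h_t\in H_0$. The set of differences $Q-Z$ has measure zero. So we can choose $\xi\notin Q-Z$ small enough that
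\[
\|\xi\|\le1/N,\qquad H:=H_0+\xi\subset X,\qquad\Psi_H\ge(1-\eps)\Psi_{H_0}.
\]
Then $f$ is $2$-Lipschitz and $1$-strongly convex, $f\ge(1-\eps)\Psi_{H_0}\ge0$, and $f(0)=0$. The shift by $\xi$ does not change which vectors are active.

\emph{Part 1.} For $T\ge N^2$, conditions (a) and (b) hold for $H_0$ and $N_0$. The claim follows because $(1-\eps)(\frac12-\frac\eps2)\ge\frac12-\eps$.

\emph{Part 2.} If $\hat g_t=h_t+x_t$ with $h_t\in H$, then $x_t-\hat g_t/t$ is a convex combination of $x_t$ and $-h_t$, so it lies in $X$. Hence
\begin{equation}\label{eq:rescale}
t\,x_{t+1}=(t-1)x_t-h_t .
\end{equation}
Suppose $f$ is differentiable at $x_1,\dots,x_t$. An exact oracle must then answer in this form at all these points, and \eqref{eq:rescale} gives $x_{t+1}\in Q-\xi$. This set is disjoint from $Z$, and $f$ is differentiable outside $Z$. By induction $f$ is differentiable at all iterates, and part 1 applies.

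\emph{Part 3.} Take a $0$-orbit $(u_i)$ of $H$ with $u_0=0$. Apply Proposition~\ref{prop:robust} to the sequence $u_i/N_0$, with domain $\R^d$ and fixed step $1/N_0$. It gives $j\le N_0$ with $\Psi_H(u_j)\ge A$. As in \cite{LL}, let the oracle return the sub-gradient $0$ for the first $T-j$ steps. After that, let it use the vectors of the orbit. By \eqref{eq:rescale} and homogeneity these vectors are active, and $Tx_{T+1}=u_j$. Hence $f(x_{T+1})\ge A/T$.
\end{proof}

\begin{remark}\label{rem:min}
Part 3 has the form of the main theorem of \cite{LL}. It gives a lower bound $\Omega(\min\{d,\log T\}/T)$ for all $d\ge1$ and $T\ge2$: take $\eps=\frac14$ and let $\Psi_H$ depend only on the first $d'=\min\{d,\lfloor\log T/\log C_{1/4}\rfloor\}$ coordinates. If $d'<8$, let $H$ be a pair of opposite unit vectors, which gives error $1/T$ with $j=1$. This order of growth could also be obtained from the instance of \cite{BCCP} through \eqref{eq:rescale}. What is new in part 3 is the coefficient of $d$.
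\end{remark}

\begin{remark}
Parts 1 and 2 cannot be merged into a statement about all initial points and all exact oracles, since an oracle that returns $0$ at the minimizer keeps the method there.
\end{remark}

\subsection{Lipschitz convex functions}

One function serves for all the usual schedules.

\begin{theorem}\label{thm:lip}
Let $\eps,d,H,N$ be as in Proposition~\ref{prop:robust}, let $X$ be the unit ball, and put $A=(\frac12-\eps)(d-7)$. The function $f=\Psi_H$ is convex and $1$-Lipschitz. Run Algorithm~\ref{alg} from any $x_1\in X$, with each $\hat g_t$ within $1/N$ of a vector active at $x_t$.
\begin{enumerate}
\item If $\eta_t=1/\sqrt t$, then every interval $[T,T+N]$ with $T\ge N^2$ contains a $t$ with $f(x_t)-f^*\ge A/\sqrt t$.
\item If $\eta_t=1/\sqrt T$ for a fixed $T\ge N^2$, then among any $N+1$ consecutive iterates there is one with $f(x_t)-f^*\ge A/\sqrt T$.
\item If $\eta_t$ is non-increasing, tends to $0$ and has infinite sum, then $f(x_t)-f^*\ge A\eta_t$ for infinitely many $t$.
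\end{enumerate}
\end{theorem}

\begin{proof}
We have $f^*=0$, and condition (b) of Proposition~\ref{prop:robust} always holds. Condition (a) is immediate in parts 1 and 2. In part 3, if (a) failed for all large $T$, then $\eta_{T+N}<(1-1/N)\eta_T$ for all large $T$, and the step sizes would have finite sum.
\end{proof}

\section{Tightness of the bounds}\label{sec:upper}

\subsection{Assumptions}

In this section $X\subset\R^d$ is closed and convex, $f$ is convex and $G$-Lipschitz, and the oracle is exact. We write $f_t=f(x_t)$.

\subsection{Analysis}

The first bound below is the midpoint argument of \cite{BCCP}, adjusted to unequal steps. The second is a form of the suffix argument of \cite{SZ}.

\begin{lemma}\label{lem:rise}
If $\eta_t\in[\eta/2,\eta]$ for $S\le t\le T$, then
\[
f_T-\min_{S\le t\le T}f_t\le\eta G^2\min\{d+2,\ 3\log_2(T-S+1)\}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\eta G^2$ and $F=\min_{S\le t\le T}f_t$. We have $f_{t+1}-f_t\le\Delta$ and, for every $c\in X$,
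\begin{equation}\label{eq:onestep}
\|x_{t+1}-c\|^2\le\|x_t-c\|^2+\eta_t\big(\Delta-2f_t+2f(c)\big).
\end{equation}

Suppose $f_T>F+(d+2)\Delta$. For $0\le k\le d$, let $t_k$ be the last time in $[S,T]$ with $f_t\le F+k\Delta$, and put $v_k=x_T-x_{t_k}$. Note that $t_k\le T-3$. Fix $j<k$, and let $c=(x_{t_j}+x_{t_k})/2$ and $e=F+k\Delta-f_{t_k}\ge0$. By convexity $2f(c)\le2(F+k\Delta)-\Delta-e$. So the bracket in \eqref{eq:onestep} is at most $e$ at time $t_k$, and at most $-e$ for $t_k<t<T$. Since $\eta_{t_k+1}+\eta_{t_k+2}\ge\eta_{t_k}$, summing gives
\[
v_j^\top v_k=\|x_T-c\|^2-\|x_{t_k}-c\|^2\le0 .
\]
On the other hand, $\hat g_T^\top v_k\ge f_T-f_{t_k}>0$ for every $k$. The $d+1$ vectors $v_k$ are linearly dependent, so $\sum_{k\in I}\lambda_kv_k=\sum_{k\in I'}\lambda_kv_k=:v$ for some positive $\lambda_k$ and disjoint sets $I\neq\emptyset$ and $I'$. Multiplying the two expressions gives $\|v\|^2\le0$, while $\hat g_T^\top v>0$. This contradiction proves the first bound.

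For the second, call $s\in[S,T]$ a record if $f_s\le f_t$ for all $t\in[s,T]$. Let $s$ be a record with $\ell=T-s+1\ge2$. Summing \eqref{eq:onestep} with $c=x_s$ gives $\sum_{t=s}^T\eta_t(f_t-f_s)\le\ell\eta\Delta/2$, and all terms are non-negative. Let $s'$ minimize $f_t$ over the last $\lfloor\ell/2\rfloor\ge\ell/3$ times. Then $s'$ is a record and $f_{s'}-f_s\le3\Delta$. Starting from a time at which $F$ is attained, we reach $T$ after at most $\log_2(T-S+1)$ such moves.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose also that $f$ is $1$-strongly convex and $\eta_t=1/t$. Then every run satisfies:
\begin{enumerate}
\item $f_T-f^*=O(G^2\min\{d,\log T\}/T)$ for $T\ge2$, and $\limsup_{T}T(f_T-f^*)\le(d+O(\sqrt d))G^2$.
\item For every $W\ge1$ there are infinitely many $s$ such that $t(f_t-f^*)\le G^2(4+6\log_2(W+1))$ for all $t\in[s,s+W]$.
\end{enumerate}
\end{theorem}

\begin{proof}
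Let $D_t$ be the squared distance from $x_t$ to the minimizer. Strong convexity gives
\[
D_t\le2(f_t-f^*)\le(t-1)D_t-tD_{t+1}+G^2/t .
\]
Thus $tD_{t+1}\le(t-2)D_t+G^2/t$, and by induction $(t-1)D_t\le G^2$. Summing the right-hand inequality over $S\le t<T$ now yields
\begin{equation}\label{eq:best}
\min_{S\le t<T}f_t-f^*\le\frac{G^2}{2(T-S)}+\frac{G^2}{2S}.
\end{equation}
For $T/2\le S<T$, Lemma~\ref{lem:rise} with $\eta=1/S$ therefore gives
\[
f_T-f^*\le G^2\Big(\frac{\min\{d+2,\,3\log_2T\}+\frac12}S+\frac1{2(T-S)}\Big).
\]
Part 1 follows from the two choices $S=\lceil T/2\rceil$ and $T-S=\lfloor T/(2\sqrt d)\rfloor$.

For part 2, apply \eqref{eq:best} with any $S\ge W$ and $T=2S$. It gives $s\in[S,2S)$ with $f_s-f^*\le2G^2/s$. For $t\in[s,s+W]$ we have $t\le2s$, and Lemma~\ref{lem:rise} on $[s,t]$ gives $f_t-f_s\le3G^2\log_2(W+1)/s$.
\end{proof}

Part 1 shows that the order in Remark~\ref{rem:min} is optimal. To compare coefficients, apply Proposition~\ref{prop:robust} to $\Psi_H+\frac12\|x\|^2$ on the ball of radius $\eps$, where we may take $G=1+\eps$. Every run that uses gradients of active pieces has $\limsup_Tr_T\ge(\frac12-\eps)(d-7)$, where $r_T=T(f_T-f^*)$. As $\eps\to0$ and $d\to\infty$, this is within a factor $2+o(1)$ of the upper bound, which holds for all functions and all runs. Part 2 shows that the window length $N$ in Theorem~\ref{thm:main} must be $2^{\Omega(d)}$ for each fixed $\eps$.

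\section{Conclusion}

The linear dependence of the final iterate on the dimension does not come from a special initial point, an adversarial oracle or a known stopping time. On one fixed function it recurs forever in every run, with a coefficient within a factor $2$ of the worst case and with a waiting time $e^{\Theta(d)}$. We have not determined the exact coefficient, which lies between $\frac12$ and $1$. By Lemmas~\ref{lem:margin} and~\ref{lem:restart}, any higher ramp would improve the lower bound for all runs at once. We also made no attempt to optimize the base of the exponential, which is very large.

\begin{thebibliography}{99}
\bibitem{BCCP} G.~Beretta, T.~Cesari, R.~Colomboni and A.~Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.
\bibitem{BCCP1} G.~Beretta, T.~Cesari, R.~Colomboni and A.~Paudice. New bounds for the last iterate of the stochastic subgradient method. arXiv:2606.24879, 2026.
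\bibitem{BCCP2} G.~Beretta, T.~Cesari, R.~Colomboni and A.~Paudice. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.
\bibitem{dF} F.~de Feo. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420, 2026.
\bibitem{Dew} P.~Dewasurendra. Anytime last iterates in fixed dimension. Zenodo preprint, doi:10.5281/zenodo.22063038, 2026.
\bibitem{HLPR} N.~J.~A.~Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.
\bibitem{JNN} P.~Jain, D.~Nagaraj and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. In \emph{COLT}, 2019.
\bibitem{KS} T.~Koren and S.~Segal. Open problem: Tight convergence of SGD in constant dimension. In \emph{COLT}, 2020.
\bibitem{KoS} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
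\bibitem{LL} D.~Liu and Z.~Lu. The convergence rate of SGD's final iterate: Analysis on dimension dependence. arXiv:2106.14588, 2021.
\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
\end{thebibliography}

\end{document}
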